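\documentclass{article}
\usepackage[paper=a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amsfonts,mathtools,amsthm,enumitem}
\usepackage{hyperref}

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\tmax}{t_{\max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\toD}{\overset{\mathcal{D}}{\to}}
\newcommand{\toP}{\overset{\mathbb{P}}{\to}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{An elementary proof of asymptotic normality for maximum likelihood-based
one-sample log-rank tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single-arm trial with a time-to-event endpoint is often evaluated by a one-sample
log-rank test against a curve fitted to historical controls. For a maximum likelihood
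fit, Danzer and Schmidt showed that the numerator of the test statistic is asymptotically
normal, with one variance component for each cohort. Their proof splits it into four terms
and uses a martingale central limit theorem, the Donsker property of monotone functions
and the delta method. We prove the same theorem, under the same assumptions, without the
splitting and without these tools. Given the historical data, the numerator is a
normalised sum of bounded, independent and identically distributed variables. One Taylor
expansion of its characteristic function yields both variance components.
\end{abstract}

\section{Introduction}\label{sec:intro}
A trial without a control arm has to take its standard of comparison from elsewhere. The
one-sample log-rank test \cite{Breslow, Hyde} compares the number of events in the trial
with the number predicted by a reference curve. If that curve was estimated from a
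historical cohort, its sampling error adds to the variance of the comparison, and a test
that ignores this rejects too often.

The extra variance was determined in \cite{DFFS} for the Nelson--Aalen estimator, and by
Danzer and Schmidt \cite[Theorem 1]{DS} for parametric maximum likelihood estimators. The
only proof of the latter theorem that we know of is the original one. It compares the
statistic at the estimated parameter with the statistic at the true parameter, and most of
its effort goes into bounding the resulting remainder by empirical process theory. Here we
compute the limiting characteristic function of the statistic directly, so that this
remainder never arises.

The ingredients are classical, and our contribution is to combine them into a short proof
of this theorem. The expansion is the one from the textbook proof of the central limit
theorem \cite[Chapter 2]{vdV}, carried out at a local parameter in the manner of Le Cam.
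Conditioning on a first sample and averaging the conditional normal limit is familiar from
multiple imputation \cite{SW} and two-phase sampling \cite{CR}. The mean and variance of a
single patient's contribution are well known, see \cite{Wu} and \cite[Section 3]{DFS}, and
we rederive what we need. General treatments of statistics with estimated parameters
include \cite{Pierce, Glynn}.

Sections \ref{sec:notation} and \ref{sec:est} fix the setting and the assumptions. Section
\ref{sec:test} states the result and the idea of the proof, which Section
\ref{sec:example} illustrates. Section \ref{sec:disc} compares the argument with other
routes. The complete proof forms Appendix \ref{sec:proof}.

\section{Notation}\label{sec:notation}
The setting is that of \cite{DS}. A historical group $A$ of $n_A$ patients and a trial
group $B$ of $n_B$ patients are independent of each other. All limits in $n$ refer to
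$n\coloneqq n_A+n_B\to\infty$ with $n_B/n_A\to\pi\in(0,\infty)$.

A patient in group $x\in\{A,B\}$ has an event time $T_x$ and a censoring time $C_x$. One
records $X_x\coloneqq T_x\wedge C_x\le\tmax<\infty$ and
$\delta_x\coloneqq\mathbf 1(T_x\le C_x)$. The data $(X_{x,j},\delta_{x,j})$,
$j=1,\dots,n_x$, are independent copies of this pair, and
$N_B(t)\coloneqq\sum_j\delta_{B,j}\mathbf 1(X_{B,j}\le t)$ counts the events seen in the
trial by time $t$.

Censoring is independent. With $\lambda_{T_B}$ the hazard of $T_B$, we use this only
through the identity
\begin{equation}\label{eq:cens}
\Prob[X_B\in ds,\ \delta_B=1]=\Prob[X_B\ge s]\,\lambda_{T_B}(s)\,ds .
\end{equation}
If $T_B$ and $C_B$ are independent, both sides equal $\Prob[C_B\ge s]f_{T_B}(s)\,ds$,
where $f_{T_B}$ is the density of $T_B$. Independent censoring may also be understood in
the weaker sense of \cite{ABGK}, namely that a patient's event count has intensity
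$\mathbf 1(X_B\ge s)\lambda_{T_B}(s)$. Then \eqref{eq:cens} follows by taking
expectations.

The law of $T_A$ belongs to a family with hazards $\lambda(\bt,s)$ and cumulative hazards
$\Lambda(\bt,s)=\int_0^s\lambda(\bt,v)\,dv$, indexed by an open set
$\bT\subseteq\mathbb R^q$. Its true parameter is $\bt_A$. We work under the null
hypothesis $H_0$ that $T_B$ has the same law as $T_A$, so that
$\lambda_{T_B}=\lambda(\bt_A,\cdot)$.

\section{Parametric estimation}\label{sec:est}
Let $\hat\bt_A$ be the maximum likelihood estimator computed from group $A$, and let
$\mathcal I(\bt_A)$ be the Fisher information of one observation from that group. A
standing assumption of \cite[Section 3]{DS}, which we adopt, is that
\begin{equation}\label{eq:mle}
\sqrt{n_A}\,(\hat\bt_A-\bt_A)\toD\mathcal N\big(0,\mathcal I(\bt_A)^{-1}\big).
\end{equation}
Fix $0<t\le\tmax$. The remaining assumptions of \cite{DS} are the following.
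\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $\Lambda$ is finite and jointly continuous on $\bT\times\mathbb R_+$.
\item\label{A2} For each $s\in[0,\tmax]$, $\Lambda(\cdot,s)$ is continuously
differentiable at $\bt_A$.
\item\label{A3} For some closed ball $K\subset\bT$ centred at $\bt_A$ and some real
function $g$ with $\E[g(t\wedge X_B)]<\infty$, the bound
$\|\nabla_{\bt}\Lambda(\bt,s)\|\le g(s)$ holds on $K\times(0,\tmax)$.
\end{enumerate}
For $s=0$ and $s=\tmax$, the gradient is bounded near $\bt_A$ by \ref{A2}. After shrinking
$K$ and changing $g$ at these two points, we may thus use \ref{A3} on $K\times[0,\tmax]$.
This allows for censoring at $\tmax$ with positive probability.

\section{Testing procedures}\label{sec:test}
The normalised difference between observed and expected events for the reference curve
$\Lambda(\bt,\cdot)$ is
\begin{equation*}
M_n(\bt)\coloneqq n_B^{-1/2}\Big(N_B(t)-\sum_{j=1}^{n_B}\Lambda(\bt,t\wedge X_{B,j})\Big).
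\end{equation*}
Suppressing the fixed time $t$, put
\begin{equation}\label{eq:V}
V_1\coloneqq\Prob[T_B\le C_B\wedge t],\qquad
b\coloneqq\E[\nabla_{\bt}\Lambda(\bt_A,t\wedge X_B)],\qquad
V_2\coloneqq\pi\,b^T\mathcal I(\bt_A)^{-1}b .
\end{equation}
The theorem of Danzer and Schmidt, restated below as Theorem \ref{thm:main}, says that
under $H_0$
\begin{equation*}
M_n(\hat\bt_A)\toD\mathcal N(0,V_1+V_2).
\end{equation*}
The idea of our proof is that an error $h/\sqrt{n_B}$ in the parameter shifts the mean of
the statistic by $-b^Th$ in the limit and leaves its variance at $V_1$. Since the groups
are independent, we may then average over $h=\sqrt{n_B}(\hat\bt_A-\bt_A)$. By
\eqref{eq:mle}, the shift is asymptotically normal with variance $V_2$.

The corrected test of \cite{DS} refers
$Z_{\mathrm{corr}}\coloneqq M_n(\hat\bt_A)/(\hat V_1+\hat V_2)^{1/2}$ to the standard
normal distribution, where
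\begin{equation*}
\hat V_1\coloneqq\frac{w}{n_B}N_B(t)
+\frac{1-w}{n_B}\sum_{j=1}^{n_B}\Lambda(\hat\bt_A,t\wedge X_{B,j}),\qquad
\hat V_2\coloneqq\frac{n_B}{n_A}\,\hat b^T\mathcal J(\hat\bt_A)^+\hat b .
\end{equation*}
Here $w\in[0,1]$ is fixed,
$\hat b\coloneqq n_B^{-1}\sum_j\nabla_{\bt}\Lambda(\hat\bt_A,t\wedge X_{B,j})$, and
$\mathcal J(\hat\bt_A)^+$ is the Moore--Penrose inverse of the observed information per
patient in group $A$. Corollary \ref{cor:test} justifies this standardisation, again
without empirical processes.

\section{Application example}\label{sec:example}
In the exponential model $\Lambda(\theta,s)=\theta s$, the shift is exact:
$\E[M_n(\theta_A+h/\sqrt{n_B})]=-bh$ with $b=\E[t\wedge X_B]=V_1/\theta_A$. The
information is $\Prob[\delta_A=1]/\theta_A^2$. If $t=\tmax$ and the groups are censored
alike, this gives $V_2=\pi V_1$. For groups of equal size, the uncorrected two-sided test
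at nominal level $0.05$ then has asymptotic level $2\Phi(-1.96/\sqrt2)\approx0.17$.

\section{Discussion}\label{sec:disc}
The proof in \cite{DS} writes $M_n(\hat\bt_A)$ as a sum of four terms. Rebolledo's theorem
handles the first and the delta method the last. The middle two are controlled by the
Donsker property of bounded monotone functions, asymptotic equicontinuity and a lemma on
uniform convergence. A further lemma joins the limits. The proof below consists of one
moment calculation and one Taylor expansion. Beyond integration theory and the basic
properties of convergence in distribution, it quotes only L\'evy's continuity theorem.

Standard devices could also shorten the original proof while keeping a decomposition. The
classical central limit theorem can replace Rebolledo's. The remainder can be bounded by a
conditional Chebyshev inequality, as in sample splitting \cite[Lemma 1]{Kennedy}, or by
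linearising in $\bt$ and applying a uniform law of large numbers, as for two-step
estimators \cite{NM}. Either route still needs the moment identities and a dominated
convergence step like that in Lemma \ref{lem:moments}. It then needs a central limit
theorem, a bound on a random remainder and an argument that joins two limits. Our proof
shows that the expansion behind the central limit theorem already does the work of the
remainder bound, and that the two variances then combine by taking one expectation.

The estimator enters only through its independence of group $B$ and the limit law of
$\sqrt{n_B}(\hat\bt_A-\bt_A)$. Whenever $n_B\to\infty$ and this law is
$\mathcal N(0,\Sigma)$, the same proof gives the variance $V_1+b^T\Sigma b$. This covers
other asymptotically normal estimators and the case $\pi=0$. Like the theorem in
\cite{DS}, our result concerns a fixed time $t$ and makes no claim about convergence as a
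process.

\appendix
\section{Derivation of the asymptotic distribution}\label{sec:proof}
Put $U\coloneqq t\wedge X_B$ and $D\coloneqq\mathbf 1(T_B\le C_B\wedge t)$. One patient
contributes
\begin{equation*}
R(\bt)\coloneqq D-\Lambda(\bt,U),
\end{equation*}
and for fixed $\bt$ the variable $\sqrt{n_B}\,M_n(\bt)$ is a sum of $n_B$ independent
copies of $R(\bt)$. By \ref{A1} and compactness of $K\times[0,t]$, a single constant
bounds $|R(\bt)|$ for all $\bt\in K$.

\begin{lemma}\label{lem:moments}
Under $H_0$, independent censoring and \ref{A1}--\ref{A3}, we have
$V_1=\E[\Lambda(\bt_A,U)]$ and, as $\bt\to\bt_A$,
\begin{equation*}
\E[R(\bt)]=-b^T(\bt-\bt_A)+o(\|\bt-\bt_A\|),\qquad \E[R(\bt)^2]=V_1+o(1).
\end{equation*}
\end{lemma}

\begin{proof}
Write $L\coloneqq\Lambda(\bt_A,\cdot)$. For bounded measurable $k$ on $[0,t]$,
\eqref{eq:cens} and Fubini's theorem give
\begin{equation*}
\E[D\,k(U)]=\int_0^tk(s)\,\Prob[X_B\ge s]\,dL(s)=\E\Big[\int_0^Uk\,dL\Big].
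\end{equation*}
The function $L$ is absolutely continuous with $L(0)=0$, so the choices $k=1$ and $k=L$
yield $V_1=\E[D]=\E[L(U)]$ and $2\,\E[D\,L(U)]=\E[L(U)^2]$. Hence $\E[R(\bt_A)]=0$ and
\begin{equation*}
\E[R(\bt_A)^2]=\E[D]-2\,\E[D\,L(U)]+\E[L(U)^2]=V_1 .
\end{equation*}
The second expansion now follows from \ref{A1} by bounded convergence. For the first,
consider
\begin{equation*}
\frac{R(\bt)-R(\bt_A)+\nabla_{\bt}\Lambda(\bt_A,U)^T(\bt-\bt_A)}{\|\bt-\bt_A\|},
\qquad \bt\in K\setminus\{\bt_A\}.
\end{equation*}
This quotient tends to $0$ by \ref{A2}. By the mean value theorem and \ref{A3}, a constant
multiple of $g(U)$ dominates it. So its expectation tends to $0$, which is the claim.
\end{proof}

We use L\'evy's continuity theorem \cite[Theorem 2.13]{vdV} in the following form: real
random variables $\xi_n$ converge in distribution to $\xi$ if and only if
$\E[e^{\im u\xi_n}]\to\E[e^{\im u\xi}]$ for every $u\in\mathbb R$.

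\begin{theorem}[Danzer and Schmidt]\label{thm:main}
Let $0<t\le\tmax$. Assume $H_0$, independent censoring, \eqref{eq:mle} and
\ref{A1}--\ref{A3}. Then, as $n\to\infty$ with $n_B/n_A\to\pi\in(0,\infty)$,
\begin{equation*}
n_B^{-1/2}\Big(N_B(t)-\sum_{j=1}^{n_B}\Lambda(\hat\bt_A,t\wedge X_{B,j})\Big)
\toD\mathcal N(0,V_1+V_2),
\end{equation*}
where $V_1$ and $V_2$ are given by \eqref{eq:V}, and
$V_1=\E[\Lambda(\bt_A,t\wedge X_B)]$.
\end{theorem}

\begin{proof}
The last identity is part of Lemma \ref{lem:moments}. Fix $u\in\mathbb R$ and set
\begin{equation*}
\varphi_n(\bt)\coloneqq\E\big[e^{\im uM_n(\bt)}\big]
=\Big(\E\big[e^{\im uR(\bt)/\sqrt{n_B}}\big]\Big)^{n_B},\qquad
\psi(h)\coloneqq e^{-\im u\,b^Th-u^2V_1/2}.
\end{equation*}

\noindent\underline{\textit{Fixed reference curve:}}\\
Fix $r>0$ and let $\bt=\bt_A+h/\sqrt{n_B}$ with $\|h\|\le r$. For large $n$, all these
points lie in $K$, where $R(\bt)$ is uniformly bounded. The inequality
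$|e^{\im x}-1-\im x+x^2/2|\le|x|^3/6$ and Lemma \ref{lem:moments} give
\begin{align*}
\E\big[e^{\im uR(\bt)/\sqrt{n_B}}\big]
&=1+\frac{\im u\,\E[R(\bt)]}{\sqrt{n_B}}-\frac{u^2\,\E[R(\bt)^2]}{2n_B}+O(n_B^{-3/2})\\
&=1+\frac{-\im u\,b^Th-u^2V_1/2+o(1)}{n_B}.
\end{align*}
The error terms are uniform in $h$, because $\|\bt-\bt_A\|\le r/\sqrt{n_B}$. Since
$(1+z/m)^m\to e^z$ uniformly on bounded subsets of $\mathbb C$ as $m\to\infty$, we obtain
\begin{equation*}
\varepsilon_n(r)\coloneqq\sup_{\|h\|\le r}
\big|\varphi_n(\bt_A+h/\sqrt{n_B})-\psi(h)\big|\to0 .
\end{equation*}

\noindent\underline{\textit{Estimated reference curve:}}\\
By \eqref{eq:mle}, $\hat h_n\coloneqq\sqrt{n_B}(\hat\bt_A-\bt_A)\toD
\mathcal N(0,\pi\,\mathcal I(\bt_A)^{-1})$. As $\hat\bt_A$ is independent of group $B$,
Fubini's theorem gives $\E[e^{\im uM_n(\hat\bt_A)}]=\E[\varphi_n(\hat\bt_A)]$. Both
$\varphi_n$ and $\psi$ have modulus at most $1$, so
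\begin{equation*}
\Big|\E\big[e^{\im uM_n(\hat\bt_A)}\big]-\E[\psi(\hat h_n)]\Big|
\le\varepsilon_n(r)+2\,\Prob[\|\hat h_n\|>r].
\end{equation*}
The sequence $\hat h_n$ is tight. Letting $n\to\infty$ and then $r\to\infty$ therefore
shows that the left side tends to $0$. Finally, $b^T\hat h_n\toD\mathcal N(0,V_2)$, whence
\begin{equation*}
\E[\psi(\hat h_n)]=e^{-u^2V_1/2}\,\E\big[e^{-\im u\,b^T\hat h_n}\big]
\to e^{-u^2(V_1+V_2)/2}.
\end{equation*}
L\'evy's continuity theorem completes the proof.
\end{proof}

The empirical process lemma of \cite{DS} is also used there for the variance estimator.
The following corollary, which Theorem \ref{thm:main} does not need, removes that use too.

\begin{corollary}\label{cor:test}
In the setting of Theorem \ref{thm:main}, suppose that
$\mathcal J(\hat\bt_A)\toP\mathcal I(\bt_A)$, as is the case under the regularity
conditions imposed in \cite{DS}. Then $\hat V_1\toP V_1$ and $\hat V_2\toP V_2$. If
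$V_1+V_2>0$, then $Z_{\mathrm{corr}}\toD\mathcal N(0,1)$.
\end{corollary}

\begin{proof}
Let $G$ be $\Lambda$ or a component of $\nabla_{\bt}\Lambda$, set to $0$ where it is
undefined, and put $\bar G_n(\bt)\coloneqq n_B^{-1}\sum_jG(\bt,t\wedge X_{B,j})$. By
\ref{A1}--\ref{A3} and dominated convergence,
$\rho(\bt)\coloneqq\E|G(\bt,U)-G(\bt_A,U)|\to0$ as $\bt\to\bt_A$. For $\varepsilon>0$ and
small $\eta>0$, Markov's inequality, applied conditionally on $\hat\bt_A$, gives
\begin{equation*}
\Prob\big[|\bar G_n(\hat\bt_A)-\bar G_n(\bt_A)|>\varepsilon\big]
\le\varepsilon^{-1}\sup_{\|\bt-\bt_A\|\le\eta}\rho(\bt)
+\Prob[\|\hat\bt_A-\bt_A\|>\eta].
\end{equation*}
Let $n\to\infty$ and then $\eta\to0$. Together with the law of large numbers for
$\bar G_n(\bt_A)$, this shows $\bar G_n(\hat\bt_A)\toP\E[G(\bt_A,U)]$. Since also
$N_B(t)/n_B\toP V_1$, we get $\hat V_1\toP V_1$ and $\hat b\toP b$. Near the invertible
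matrix $\mathcal I(\bt_A)$, the Moore--Penrose inverse is the ordinary inverse and hence
continuous. So $\hat V_2\toP V_2$, and Slutsky's lemma gives the last claim.
\end{proof}

\end{document}
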